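# A Converse to Hoeffding's Reduction for Transductive Complexities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suprema of empirical processes under sampling *without* replacement are usually bounded through Hoeffding's reduction to sampling *with* replacement. We ask what this reduction forgets. For samples of at most half the population we show that, up to a universal constant, it forgets only that no point is drawn twice: every function class can be changed by a small amount in $\ell_1$ so that the reduction becomes tight. In dual form, among all random weight vectors that are bounded by one and obey Hoeffding's comparison, the indicator of a uniform sample is the largest in convex order, up to a constant dilation. Consequently, the localized complexity of a transductive learning problem equals, up to a constant, the smallest inductive localized complexity of a corrected loss class. We also determine the exact worst-case loss of the uncorrected reduction.

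## 1. Introduction

In transductive learning the training set is a uniformly random subset of a fixed finite population. Risk bounds therefore involve suprema of empirical processes under sampling without replacement. Most tools for estimating such suprema require independence. They become available through a theorem of Hoeffding (1963), by which the expectation of a convex function of the sample sum can only grow when the points are drawn with replacement.

Tolstikhin, Blanchard and Kloft (2014) used this reduction in their localized analysis of transduction. Their excess risk bounds come in two versions. One involves a complexity defined by sampling without replacement. The other involves its inductive counterpart, which is larger but easier to evaluate. They caution that the two may be far apart, and they leave open whether the first admits better estimates.

One improvement is always available. A sample without replacement contains each point at most once. So we may remove any nonnegative part of a function, pay for that part once over the whole population, and apply the reduction to what is left. This device looks crude, since it charges for all points although only a small fraction of them may be sampled.

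We show that no other improvement exists. For every function class and every sampling fraction up to one half, the best bound obtained in this way is within a universal constant of the truth. Larger samples reduce to this case by passing to the complement. The result allows arbitrary deterministic offsets inside the supremum, so it also covers upper tails and localized complexities.

The proof combines the Bednorz–Latała theorem on Bernoulli processes with a new comparison inequality for nonnegative processes. The latter keeps the constant bounded as the sampling fraction tends to zero.

## 2. The Two Sampling Schemes and State of the Art

We identify the population with $[N]=\{1,\dots,N\}$ and functions on it with vectors in $\mathbb R^N$. We write $x(A)=\sum_{j\in A}x_j$ and $\|x\|_1=\sum_j|x_j|$. Scalars are added to and compared with vectors coordinatewise.

Let $X_1,\dots,X_m$ and $Z_1,\dots,Z_m$ be uniform samples from $[N]$ with and without replacement. Let $K_j$ and $K'_j$ count the occurrences of $j$ in these two samples. Unless stated otherwise,
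$$p=m/N\in(0,1/2].$$
Let $\mathcal F$ be a finite class of *centered* functions, meaning that $f([N])=0$. A class may list the same function several times. Following Tolstikhin et al. (2014), put
$$Q_m=\max_{f\in\mathcal F}\sum_{i=1}^m f(X_i)=\max_{f\in\mathcal F}\langle f,K\rangle,\qquad Q'_m=\max_{f\in\mathcal F}\sum_{i=1}^m f(Z_i)=\max_{f\in\mathcal F}\langle f,K'\rangle .$$
For $m>N/2$, the variable $Q'_m(\mathcal F)$ has the law of $Q'_{N-m}(-\mathcal F)$, to which our results apply.

For integrable random vectors, write $U\preceq U'$ if $\mathbb E\Phi(U)\le\mathbb E\Phi(U')$ for all convex $\Phi:\mathbb R^N\to\mathbb R$. Hoeffding's reduction is the statement
$$K'\preceq K. \tag{1}$$

A *correction* is a family $g=(g_f)_{f\in\mathcal F}$ of nonnegative functions. The *corrected supremum* is
$$Q^g_m=\max_{f\in\mathcal F}\Big[\sum_{i=1}^m(f-g_f)(X_i)+\|g_f\|_1\Big].$$
It involves only independent draws. Since $\langle g_f,K'\rangle\le\|g_f\|_1$, relation (1) gives $\mathbb EQ'_m\le\mathbb EQ^g_m$ for every $g$. Our question is whether some correction always makes this inequality tight up to a constant.

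### 2.1 State of the Art and Related Work

For the vector form of (1) see Gross and Nesme (2010), and for a coupling approach see Luh and Pippenger (2011). In the reverse direction, Tolstikhin et al. (2014, Lemma 3) proved $\mathbb EQ_m-\mathbb EQ'_m\le2m^3/N$ for functions bounded by one. Tolstikhin, Zhivotovskiy and Blanchard (2015) related the case $m=N/2$ to permutational Rademacher averages. Polaczyk (2023) improved the concentration inequalities for $Q'_m$, and Yang (2023, 2026) improved the localized risk bounds.

A related classical problem compares sums of independent vectors with their accompanying Poisson laws. There the converse holds exactly in Banach spaces of finite cotype (Araujo et al., 1981), a condition that general suprema do not satisfy.

The closest result is the theorem of Bednorz and Latała (2014), recently reproved by Liu and Zadik (2026). It reverses the comparison of Rademacher with Gaussian averages after an $\ell_1$ perturbation of the index set. Our theorem has the same form and uses theirs.

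For independent selectors of small mean, Bednorz and Martynek (2022) split the index set into a part controlled by chaining and a part without cancellation; see Talagrand (2021, Chapter 11). Park and Pham (2024) explain the size of the second part by small covers. That part is controlled by another selector process, and its $\ell_1$ radius can be $1/p$ times the expected supremum. To our knowledge, no converse to (1) valid for all classes and uniformly in $p$ has been formulated or proved.

To pass from expected suprema to convex order we use the tensorization idea of Liu (2025), in the way van Handel (2025) used it for subgaussian vectors. For convex order and Rademacher series, see also the preprint arXiv:2612.36381.

## 3. Reverse Comparison Inequalities for Sampling Without Replacement

### 3.1 The New Comparison Inequalities

The vector $K'$ satisfies $K'\preceq K$ and $K'\le1$. The first theorem says that it is essentially the largest vector with these two properties.

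**Theorem 1 (Converse for random weights).** *There is a universal constant $C$ such that, for all $1\le m\le N/2$, every random vector $W$ with $W\preceq K$ and $W\le1$ satisfies*
$$W-p\ \preceq\ C\,(K'-p).$$

From now on $C\ge 1$ denotes this constant. The second theorem answers the question of Section 2.

**Theorem 2 (Converse for suprema).** *Let $(b_f)_{f\in\mathcal F}$ be arbitrary real numbers, and put*
$$\Psi(g)=\mathbb E\max_{f\in\mathcal F}\Big[\sum_{i=1}^m(f-g_f)(X_i)+\|g_f\|_1-b_f\Big].$$
*Then*
$$\mathbb E\max_{f\in\mathcal F}\Big[\sum_{i=1}^mf(Z_i)-b_f\Big]\ \le\ \min_g\Psi(g)\ \le\ \mathbb E\max_{f\in\mathcal F}\Big[C\sum_{i=1}^mf(Z_i)-b_f\Big].$$
*In particular, $\mathbb EQ'_m\le\min_g\mathbb EQ^g_m\le C\,\mathbb EQ'_m$.*

The suprema are one-sided, and nothing is assumed about the range or the variance of the functions.

**Corollary 3.**

*(i) There is a class $\tilde{\mathcal F}=\{\tilde f:f\in\mathcal F\}$ of centered functions such that*
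$$\mathbb EQ_m(\tilde{\mathcal F})\le C\,\mathbb EQ'_m(\mathcal F),\qquad\max_{f\in\mathcal F}\|f-\tilde f\|_1\le4C\,\mathbb EQ'_m(\mathcal F).$$

*(ii) For every $x\in\mathbb R$ there is a correction $g$ such that*
$$\mathbb E(Q'_m-x)_+\le\mathbb E(Q^g_m-x)_+\le2\,\mathbb E(CQ'_m-x)_+ .$$

For comparison, the following elementary lemma gives the loss when no correction is made.

**Lemma 4.** *Let $\Lambda=(\mathbb E\max_jK_j-p)/(1-p)$. Then*
$$\mathbb EQ_m\le\Lambda\,\mathbb EQ'_m,$$
*with equality for the centered indicators of single points. If the functions are bounded by one in absolute value, then also $\mathbb EQ_m-\mathbb EQ'_m\le m(m-1)/N$, and some such class attains $3/16$ of this bound.*

### 3.2 Discussion

The norm in Corollary 3(i) is a sum over all $N$ points. The average change of a function is thus of order $\mathbb EQ'_m/N$. This is smaller by a factor $p$ than the uniform deviation $\mathbb EQ'_m/m$ that we are estimating.

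Corrections cannot be omitted. If $2m\le N\le m(\log m)^{O(1)}$, then $\Lambda$ has order $\log m/\log\log m$ (Raab and Steger, 1998). With offsets the loss is polynomial in every regime: comparing supports shows that $K-p\preceq c(K'-p)$ with $c>0$ forces $c\ge m$.

Two special cases of Corollary 3(i) need no new idea. If $m\le N^{1-\epsilon}$, then $\Lambda$ is bounded in terms of $\epsilon$. If $p$ is bounded below, the statement follows from the Bednorz–Latała theorem and chaining, with a constant polynomial in $1/p$. Both arguments lose an unbounded factor in between, for instance at $N\approx m\log m$.

Finiteness of $\mathcal F$ is only a convenience. For a bounded infinite class with bounded offsets, take a fine finite net. If $f'$ is the net point close to $f$, set $g_f=g_{f'}+(f-f')_+$. This gives Theorem 2 with an infimum in place of the minimum.

Appendix C shows that $C$ cannot be taken close to one even when $p\to0$, and that truncating the largest values of each function does not give a good correction.

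### 3.3 Proof Sketch

Theorem 2 follows from Theorem 1 by linear programming duality. For Theorem 1, we replace $K$ by independent Poisson variables $\xi_j$ and $K'$ by independent Bernoulli variables, all of mean $p$. By tensorization it suffices to compare expected suprema. Full proofs are in Appendix B.

STEP 1. The variables $\min(\xi_j,2)$ are bounded and can be compared with Bernoulli variables one coordinate at a time. It remains to treat the excess $(\xi_j-2)_+$. This is rare enough to be compared with a random set $V$ of density $q=p^2$.

STEP 2. At density $q$, the Bednorz–Latała theorem accounts for all cancellation. This leaves a class of nonnegative functions.

STEP 3. We couple $V$ with a level set $A$ of the maximizing function. If the expected overlap is $n$, then on average all but $3n$ points of $A$ lie in a set $\Gamma$ of expected size at most $2n/q$. Moreover, $\Gamma$ carries at most $n\log(1/q)$ nats of information about the maximizer.

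STEP 4. Outside $\Gamma$ we use that the weights are at most one. Inside $\Gamma$, each unit of excess multiplicity costs $\frac12\log(1/q)$ nats. Hence the expected weight of $A$ is $O(n)$. The logarithms cancel, which is why the constant does not depend on $p$. Finally we sum over dyadic levels, using an independent copy of $V$ for each.

## 4. Localized Complexities With and Without Replacement

Let $\mathcal H$ be a finite hypothesis class with losses $\ell_h:[N]\to[0,1]$. Write $Ef=f([N])/N$, let $h^*_N$ minimize $E\ell_h$, and let $\mathcal F^*=\{\ell_h-\ell_{h^*_N}:h\in\mathcal H\}$. As in Tolstikhin et al. (2014), assume that $Ef^2\le B\,Ef$ on $\mathcal F^*$. Define
$$\omega'(r)=B\,\mathbb E\max_{f\in\mathcal F^*:\,Ef^2\le r}\Big[Ef-\frac1m\sum_{i=1}^mf(Z_i)\Big],$$
$$\omega_g(r)=B\,\mathbb E\max_{f\in\mathcal F^*:\,Ef^2\le r}\Big[Ef-\frac1m\sum_{i=1}^m(f+g_f)(X_i)+\frac{\|g_f\|_1}m\Big].$$
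For a nonnegative nondecreasing function $\omega$, put
$$\operatorname{fix}(\omega)=\inf\{\rho>0:\ \omega(r)\le\sqrt{\rho r}\ \text{ for all }r\ge\rho\}.$$
This is the infimum of the fixed points of the *sub-root* majorants of $\omega$, that is, of the nondecreasing $\psi\ge\omega$ for which $\psi(r)/\sqrt r$ is nonincreasing. Indeed, every such fixed point belongs to the set above. Conversely, each $\rho$ in the set is the fixed point of the majorant $\sqrt{\rho\max(r,\rho)}$.

Let $r'_m=\operatorname{fix}(\omega')$ and $r_m(g)=\operatorname{fix}(\omega_g)$. Then $r'_m$ and $r_m(0)$ are the best values that can be inserted into Theorems 11 and 12 of Tolstikhin et al. (2014), respectively.

**Theorem 5.** *For $m\le N/2$,*
$$r'_m\ \le\ \inf_g r_m(g)\ \le\ 64C^2\,r'_m,\qquad\text{whereas}\qquad r_m(0)\le\Lambda^2r'_m .$$

**Proof sketch.** Apply Corollary 3(ii) with $x=0$ to the balls $\{Ef^2\le4^k\rho\}$ for $\rho>r'_m$. Give each function the correction of the smallest ball that contains it, and sum a geometric series. Details are in Appendix D. ∎

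Thus every upper bound on the transductive fixed point can be recovered, up to a constant, by an inductive analysis of a corrected class. The next example shows that the gain over the uncorrected analysis can be unbounded, even for binary losses.

**Proposition 6.** *There is a constant $c>0$ such that, for $N=2m$ and all large $m$, some binary classification problem with $B=3$ has*
$$r'_m\le\frac5{\sqrt m},\qquad r_m(0)\ge\frac c{\sqrt m}\cdot\frac{\log m}{\log\log m}.$$

**Remark 7.** Bounds on the test error also involve a fixed point for the $u=N-m$ test points. The deviation of a test average from $Ef$ is $-m/u$ times that of the training average. The proof of Theorem 5 uses only that $0\in\mathcal F^*$. It therefore characterizes this second fixed point too, with $-\mathcal F^*$ and $Bm/u$ in place of $\mathcal F^*$ and $B$.

## 5. Conclusion

For $m\le N/2$, Hoeffding's comparison and the absence of repeated points together determine expected suprema under sampling without replacement, up to a universal constant. The same holds with offsets and for localized fixed points.

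The result is structural. The constant $C$ inherits the constant of the Bednorz–Latała theorem, and we have not computed it. The optimal correction solves a linear program of exponential size, and we do not know how to find a good one efficiently. We also do not decide whether corrections improve the eigenvalue bound for kernel classes in Tolstikhin et al. (2014).

## Appendix A. Results Used from the Literature

The letter $L$ denotes a universal constant that may change between occurrences. Let $\varepsilon$ be a vector of independent uniform signs and $G$ a standard Gaussian vector.

**Theorem 8 (Bednorz and Latała, 2014, Theorem 1.1).** *Let $T\subset\mathbb R^N$ be finite and $b(T)=\mathbb E\max_{t\in T}\langle t,\varepsilon\rangle$. There is a map $t\mapsto t'\in\mathbb R^N$ with $\max_t\|t-t'\|_1\le Lb(T)$ and $\mathbb E\max_t\langle t',G\rangle\le Lb(T)$.*

**Theorem 9 (Majorizing measure theorem; Talagrand, 2021, Chapter 2).** *For finite $U\subset\mathbb R^N$ there are maps $\pi_n:U\to U$, $n\ge0$, such that $\pi_0$ is constant, $\pi_n$ takes at most $2^{2^n}$ values, and*
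$$\max_{x\in U}\sum_{n\ge0}2^{n/2}\|x-\pi_n(x)\|_2\le L\,\mathbb E\max_{x\in U}\langle x,G\rangle.$$

**Theorem 10 (Strassen, 1965).** *Integrable random vectors satisfy $U\preceq U'$ if and only if they can be coupled so that $\mathbb E[U'\mid U]=U$.*

**Theorem 11 (Sinkhorn, 1967).** *The rows and columns of a matrix with positive entries can be multiplied by positive numbers so that its row and column sums become any two prescribed positive probability vectors.*

We also use the chain rule for mutual information and the Gibbs variational inequality. The latter states that if $\tau,\Xi$ take finitely many values and $\Xi'$ is a copy of $\Xi$ independent of $\tau$, then for every function $h$,
$$\mathbb Eh(\tau,\Xi)\le I(\tau;\Xi)+\log\mathbb Ee^{h(\tau,\Xi')}. \tag{2}$$

## Appendix B. Proofs from Section 3

Let $\delta$ and $\xi$ be vectors with independent Bernoulli and Poisson coordinates, respectively, all of mean $p$. A *$q$-random set* contains each point of $[N]$ independently with probability $q$. Let $D_k=\mathbf 1_{S_k}-k/N$, where $S_k$ is a uniform $k$-subset of $[N]$. Thus $D_m$ has the law of $K'-p$.

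**Lemma 12.**

*(a) If $\mathbb EU=0$ and $0\le a\le a'$, then $aU\preceq a'U$.*

*(b) If $U$ has independent mean-zero coordinates in $[-ap,a(1-p)]$, then $U\preceq a(\delta-p)$.*

*(c) We have $D_k\preceq\frac kmD_m$ for $k\ge m$, and $D_k\preceq\frac{N-k}{N-m}D_m$ for $k\le m$.*

*Proof.* For (a), the convex function $a\mapsto\mathbb E\Phi(aU)$ is minimal at $0$ by Jensen's inequality. For (b), bound a convex function by its chord, one coordinate at a time. For (c), take $S_k$ and $S_m$ to be a uniform nested pair. Then $\mathbb E[D_m\mid S_k]$ equals $\frac mkD_k$ if $k\ge m$, and $\frac{N-m}{N-k}D_k$ if $k\le m$. ∎

### B.1 Nonnegative Processes

The next lemma hides part of a given set inside a sparse random set and examines the posterior. This idea comes from proofs of the spread lemma (Mossel et al., 2025). Here we use an entropic coupling, which keeps the law of the random set exact.

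**Lemma 13.** *Let $\tau$ take finitely many values, let $A=A(\tau)\subset[N]$, and let $0<q<1$. There are a $q$-random set $V$ coupled with $\tau$ and a set $\Gamma=\Gamma(V)\subset[N]$ such that, with $n=\mathbb E|A\cap V|$,*
$$I(\tau;V)\le n\log(1/q),\qquad\mathbb E|A\setminus\Gamma|\le3n,\qquad\mathbb E|\Gamma|\le2n/q.$$

*Proof.* Let $\mu$ be the law of $\tau$, restricted to its support, and let $\nu$ be the law of a $q$-random set. By Theorem 11 there are positive functions $\alpha,\beta$ such that
$$\mathbb P(\tau=t,V=v)=\mu(t)\nu(v)\,\alpha(t)\beta(v)\,q^{-|A(t)\cap v|}$$
has marginals $\mu$ and $\nu$. Then
$$I(\tau;V)=n\log(1/q)+\mathbb E\log\alpha(\tau)+\mathbb E\log\beta(V).$$
By Jensen's inequality the last two terms sum to at most $\log\sum_{t,v}\mu(t)\nu(v)\alpha(t)\beta(v)$. This is nonpositive because $q^{-|A(t)\cap v|}\ge1$. The first bound follows.

For $j\notin v$, put $x(j,v)=\mathbb P(j\in A\mid V=v)$, and define
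$$\Gamma(V)=\{j:\ x(j,V\setminus\{j\})>q\}.$$
Fix $j\notin v$, and write $x=x(j,v)$ and $v^+=v\cup\{j\}$. Since $1/\beta(v)=\sum_t\mu(t)\alpha(t)q^{-|A(t)\cap v|}$, we have
$$\beta(v)/\beta(v^+)=1-x+x/q.$$

Suppose that $x\le q$. For every $t$ with $j\in A(t)$,
$$\frac{\mathbb P(\tau=t,V=v^+)}{\mathbb P(\tau=t,V=v)}=\frac1{(1-q)(1-x+x/q)}\ge\frac12 .$$
Hence
$$\mathbb P(j\in A,\ V\setminus\{j\}=v)\le3\,\mathbb P(j\in A,\ V=v^+). \tag{3}$$

Suppose that $x>q$. Then $\mathbb P(j\in A\mid V=v^+)=\frac{x/q}{1-x+x/q}\ge\frac12$. Hence
$$\mathbb P(V\setminus\{j\}=v)=\frac1q\,\mathbb P(V=v^+)\le\frac2q\,\mathbb P(j\in A,\ V=v^+). \tag{4}$$

The probabilities $\mathbb P(j\in A,V=v^+)$ sum to $n$ over all pairs $j\notin v$. Summing (3) over the pairs with $x\le q$ gives the second bound. Summing (4) over the remaining pairs gives the third. ∎

The following lemma is a selector version of Talagrand's chopping comparison for Bernoulli processes; compare Bednorz and Latała (2014, Corollary 2.4). For $t\in[0,2)^N$ and $\ell\ge0$, let
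$$A_\ell(t)=\{j:\ 2^{-\ell}\le t_j<2^{1-\ell}\}.$$

**Lemma 14.** *Let $T\subset[0,2)^N$ be finite, and let $V,V_0,V_1,\dots$ be independent $q$-random sets. Then*
$$\mathbb E\max_{t\in T}\sum_\ell2^{-\ell}|A_\ell(t)\cap V_\ell|\le3\,\mathbb E\max_{t\in T}t(V).$$

*Proof.* Let $\bar t_j=2^{-\ell}$ if $j\in A_\ell(t)$, and $\bar t_j=0$ if $t_j=0$. One coordinate at a time, we replace the contribution of $j$ on the left by $3t_j\mathbf 1\{j\in V\}$. It suffices to show that this does not decrease the expected maximum.

Condition on the variables belonging to the other coordinates, and let $h(t)$ be their total contribution. Subtracting a constant, assume that $\max_th(t)=0$. Let $a$ be the largest value of $\bar t_j$ among those $t$ with $h(t)+\bar t_j>0$, and put $a=0$ if there are none.

Before the replacement, the maximum is at most $\sum_{\ell:\,2^{-\ell}\le a}2^{-\ell}\mathbf 1\{j\in V_\ell\}$, whose mean is at most $2aq$. After the replacement, the maximum equals $0$ if $j\notin V$ and is at least $2a$ if $j\in V$. Its mean is therefore at least $2aq$. ∎

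We now prove the comparison for nonnegative processes.

**Proposition 15.** *Let $0<q\le1/4$, and let $Y$ be a random vector in $[0,1]^N$ such that*
$$\mathbb E\,q^{-Y(A)/2}\le e^{q|A|/4}\qquad\text{for all }A\subset[N]. \tag{5}$$
*Then for every finite $T\subset[0,\infty)^N$ and a $q$-random set $V$,*
$$\mathbb E\max_{t\in T}\langle t,Y\rangle\le48\,\mathbb E\max_{t\in T}t(V).$$

*Proof.* By scaling, assume that $T\subset[0,2)^N$. Let $\tau\in T$ maximize $\langle t,Y\rangle$. Put $y=\mathbb E[Y\mid\tau]$ and $A_\ell=A_\ell(\tau)$; only finitely many levels $\ell$ occur. The vector $y$ is a function of $\tau$, lies in $[0,1]^N$, and satisfies (5) by Jensen's inequality. Moreover,
$$\mathbb E\max_t\langle t,Y\rangle=\mathbb E\langle\tau,y\rangle\le2\sum_\ell2^{-\ell}\,\mathbb E\,y(A_\ell). \tag{6}$$

Construct $(V_0,\Gamma_0),(V_1,\Gamma_1),\dots$ successively. Given $V_0,\dots,V_{\ell-1}$, apply Lemma 13 to the conditional law of $\tau$ and the set $A_\ell$. The conditional law of $V_\ell$ is always that of a $q$-random set, so the sets $V_\ell$ are independent. The set $\Gamma_\ell$ is a function of $V_0,\dots,V_\ell$. With $n_\ell=\mathbb E|A_\ell\cap V_\ell|$, averaging and the chain rule give
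$$I(\tau;V_0,\dots,V_\ell)\le\log(1/q)\sum_{k\le\ell}n_k,\qquad\mathbb E|A_\ell\setminus\Gamma_\ell|\le3n_\ell,\qquad\mathbb E|\Gamma_\ell|\le2n_\ell/q .$$

Let $\theta=\frac12\log(1/q)$, and note that $\theta>1/2$. Apply (2) with $\Xi=(V_0,\dots,V_\ell)$ and $h=\theta\,y(\Gamma_\ell)-q|\Gamma_\ell|/4$. By (5), the logarithmic term in (2) is nonpositive. Therefore
$$\theta\,\mathbb E\,y(\Gamma_\ell)\le2\theta\sum_{k\le\ell}n_k+\frac{n_\ell}2 .$$
Since $y\le1$, it follows that
$$\mathbb E\,y(A_\ell)\le\mathbb E|A_\ell\setminus\Gamma_\ell|+\mathbb E\,y(\Gamma_\ell)\le4n_\ell+2\sum_{k\le\ell}n_k .$$
Insert this into (6) and use $\sum_{\ell\ge k}2^{-\ell}\le2^{1-k}$. We obtain
$$\mathbb E\max_t\langle t,Y\rangle\le16\sum_\ell2^{-\ell}n_\ell\le16\,\mathbb E\max_t\sum_\ell2^{-\ell}|A_\ell(t)\cap V_\ell| .$$
Lemma 14 completes the proof. ∎

### B.2 Signed Processes

We write $w^+$ and $w^-$ for the positive and negative parts of a vector $w$.

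**Lemma 16.** *For a finite set $U\subset\mathbb R^N$ and a $q$-random set $V$,*
$$\mathbb E\max_{w\in U}w^+(V)\le\mathbb E\max_{w\in U}w(V)+\frac q{1-q}\max_{w\in U}\|w\|_1 .$$

*Proof.* Fix an ordering of $U$, and let $w^V$ be the first maximizer of $w^+(V)$. Suppose that $j\in V$ and $w^V_j<0$. Deleting $j$ from $V$ leaves the score of $w^V$ unchanged and increases no other score. Hence $w^{V\setminus\{j\}}=w^V$. Consequently,
$$\mathbb E\big[\mathbf 1\{j\in V\}(w^V_j)^-\big]\le\mathbb E\big[\mathbf 1\{j\in V\}(w^{V\setminus\{j\}}_j)^-\big]=\frac q{1-q}\,\mathbb E\big[\mathbf 1\{j\notin V\}(w^V_j)^-\big].$$
Sum over $j$ and use $w^+=w+w^-$. ∎

**Lemma 17.** *Let $T\subset\mathbb R^N$ be finite and $S=\mathbb E\max_{t\in T}\langle t,\delta-p\rangle$. There is a decomposition $t=t_0+s(t)+w(t)$, with $t_0$ independent of $t$, such that*
$$p^2\max_t\|w(t)\|_1\le LS\qquad\text{and}\qquad\mathbb E\max_t|\langle s(t),\eta\rangle|\le LS$$
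*for every random vector $\eta$ with independent coordinates satisfying*
$$\log\mathbb Ee^{\lambda\eta_j}\le p^2\lambda^2\qquad\text{for }|\lambda|\le1. \tag{7}$$

*Proof.* Lemma 12(b) gives $p\varepsilon\preceq\delta-p$, so $b(T)\le S/p$. Apply Theorem 8, and then Theorem 9 to $\{t':t\in T\}$. Let $t_0$ be the value of $\pi_0$, and put $d_n=d_n(t)=\pi_n(t')-\pi_{n-1}(t')$. Then $t=t_0+(t-t')+\sum_{n\ge1}d_n$, with finitely many nonzero terms, and
$$\|t-t'\|_1+\sum_{n\ge1}2^{n/2}\|d_n\|_2\le LS/p. \tag{8}$$

Let $s_n$ retain those coordinates of $d_n$ whose absolute value is at most $p2^{-n/2}\|d_n\|_2$, and set the others to zero. Then $\|d_n-s_n\|_1\le2^{n/2}\|d_n\|_2/p$. Put $s(t)=\sum_ns_n$ and $w(t)=t-t_0-s(t)$. The bound on $w(t)$ follows from (8).

If $d_n\ne0$, the vector $v=2^{n/2}s_n/(p\|d_n\|_2)$ satisfies $\|v\|_\infty\le1$ and $p^2\|v\|_2^2\le2^n$. By (7),
$$\mathbb P\big(|\langle v,\eta\rangle|>x2^n\big)\le2e^{-(x-1)2^n}.$$
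At level $n$ there are at most $4^{2^n}$ such vectors. So for $x\ge4$, outside an event of probability at most $\sum_{n\ge1}2e^{-(x-3)2^n}$, we have $|\langle s_n,\eta\rangle|\le xp\,2^{n/2}\|d_n\|_2$ for all $n$ and $t$. By (8), this implies $\max_t|\langle s(t),\eta\rangle|\le xLS$. Integrating over $x$ finishes the proof. ∎

We can now prove the analogue of Theorem 1 for independent coordinates.

**Proposition 18.** *There is a universal constant $C_0>0$ such that, in every dimension and for every $p\in(0,1/2]$, the conditions $Y\preceq\xi$ and $Y\le1$ imply $Y-p\preceq C_0(\delta-p)$.*

*Proof.* We first show that for every finite $T$,
$$\mathbb E\max_{t\in T}\langle t,Y-p\rangle\le C_0S,\qquad\text{where }S=\mathbb E\max_{t\in T}\langle t,\delta-p\rangle. \tag{9}$$
Take the decomposition of Lemma 17. Translating $T$ changes neither side of (9), so assume that $t_0=0$. By Theorem 10, we may also assume that $Y=\mathbb E[\xi\mid Y]$. Put
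$$q=p^2,\qquad\zeta_j=(\xi_j-2)_+,\qquad z=\mathbb E\zeta_1,\qquad Y'=\mathbb E[\zeta\mid Y].$$
Since $0\le\zeta\le\xi$, we have $Y'\in[0,1]^N$. From $\mathbb P(\xi_1=k)\le p^k/k!$ and $p\le1/2$ we get
$$\mathbb E\,p^{-\zeta_1}\le1+p^2\sum_{k\ge3}\frac1{k!}\le e^{q/4},\qquad\mathbb E(e^{\zeta_1}-1)\le p^2\sum_{k\ge3}\frac{(e/2)^{k-2}}{k!}\le q. \tag{10}$$
By independence and Jensen's inequality, the first bound shows that $Y'$ satisfies (5). The second shows that $z\le q$.

For a nonnegative variable $R$ and $|\lambda|\le1$,
$$\log\mathbb Ee^{\lambda(R-\mathbb ER)}\le\mathbb E(e^{\lambda R}-1-\lambda R)\le\lambda^2\,\mathbb E(e^R-1-R).$$
Hence (7) holds for $\eta=\zeta-z$ by (10). It also holds for $\eta=\mathbf 1_V-q$, where $V$ is $q$-random.

The vector $(\xi-p)-(\zeta-z)$ has independent mean-zero coordinates in $[-p,2]$. By Lemma 12(b) it is dominated by $4(\delta-p)$. Conditional Jensen's inequality therefore gives
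$$\mathbb E\max_t\langle t,Y-p\rangle\le4S+\mathbb E\max_t\langle s(t),\zeta-z\rangle+\mathbb E\max_t\langle w(t)^+,Y'\rangle+q\max_t\|w(t)\|_1 .$$
The second and fourth terms are at most $LS$ by Lemma 17. By Proposition 15 and Lemma 16, the third is at most
$$48\,\mathbb E\max_t\langle w(t),\mathbf 1_V\rangle+LS .$$
Finally,
$$\langle w(t),\mathbf 1_V\rangle\le\langle t,\mathbf 1_V-q\rangle+|\langle s(t),\mathbf 1_V-q\rangle|+q\|w(t)\|_1 .$$
The expected maximum of the first term on the right is at most $2S$ by Lemma 12(b). The other two are controlled by Lemma 17. This proves (9).

We now tensorize, following Liu (2025) and van Handel (2025). Let $\Phi(x)=\max_a(\langle t_a,x\rangle-b_a)$ be a finite maximum of affine functions. Let $Y^1,\dots,Y^n$ be independent copies of $Y$. Let $a_i$ be the first index attaining $\Phi(Y^i-p)$, and put $\bar b=\mathbb Eb_{a_1}$. For $\epsilon>0$, consider the nonempty set
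$$T_n=\Big\{(t_{c_1},\dots,t_{c_n}):\ \sum_{i\le n}b_{c_i}\le n(\bar b+\epsilon)\Big\}\subset\mathbb R^{nN}.$$
Independent copies of the coupling above show that $(Y^1,\dots,Y^n)$ satisfies the hypotheses in dimension $nN$. So (9) applies to $T_n$.

By the law of large numbers, $(t_{a_1},\dots,t_{a_n})\in T_n$ with probability tending to one. All summands are bounded, so the left side of (9) is at least $n(\mathbb E\Phi(Y-p)+\bar b)-o(n)$. Since $\langle t_a,x\rangle\le\Phi(x)+b_a$, the right side is at most $n(\mathbb E\Phi(C_0(\delta-p))+\bar b+\epsilon)$.

Divide by $n$, let $n\to\infty$, and then let $\epsilon\to0$. This gives $\mathbb E\Phi(Y-p)\le\mathbb E\Phi(C_0(\delta-p))$. Every convex function is an increasing limit of such $\Phi$, which completes the proof. ∎

### B.3 Samples of Fixed Size

*Proof of Theorem 1.* Extend $X_1,\dots,X_m$ to an infinite i.i.d. sequence, and let $M$ be an independent Poisson variable of mean $m$. The count vector of $X_1,\dots,X_M$ has the law of $\xi$. By exchangeability,
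$$\mathbb E[\xi-p\mid K]=c\,(K-p),\qquad c=\frac{\mathbb E\min(M,m)}m\ge1-\frac1{2\sqrt m}\ge\frac12 .$$
Put $Y=p+(W-p)/2$. Then $Y\le1$, and $Y\preceq\xi$ by Lemma 12(a). Proposition 18 and Theorem 10 give a coupling with
$$Y-p=C_0\,\mathbb E[\delta-p\mid Y].$$

It remains to remove the randomness of the sample size $k=\delta([N])$. Since $W\preceq K$ and $K([N])=m$, we have $Y([N])=m$ almost surely. Therefore $\mathbb E[k\mid Y]=m$. Let $H=(m+k)/(2m)$, so that $\mathbb E[H\mid Y]=1$. Let $\mathbb E^*$ denote expectation under the probability measure with density $H$. Under this measure the law of $Y$ is unchanged, and
$$\mathbb E^*\Big[\frac{\delta-k/N}H\ \Big|\ Y\Big]=\mathbb E\big[\delta-k/N\mid Y\big]=\frac{Y-p}{C_0}.$$

The density depends only on $k$. Hence, given $k$, the vector $(\delta-k/N)/H$ still has the law of $\frac{2m}{m+k}D_k$. By Lemma 12(a) and (c), this is dominated by $4D_m$, because
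$$\frac{2m}{m+k}\cdot\frac km\le2\quad(k\ge m),\qquad\frac{2m}{m+k}\cdot\frac{N-k}{N-m}\le4\quad(k\le m).$$
Jensen's inequality under $\mathbb E^*$ now gives $Y-p\preceq4C_0D_m$. The theorem follows with $C=8C_0$. ∎

*Proof of Theorem 2.* The left inequality follows from $\langle g_f,K'\rangle\le\|g_f\|_1$ and (1).

For the right inequality, consider randomized rules that select a member $F$ of $\mathcal F$ after seeing $K$. These rules form a polytope. For a given rule put $W=\mathbb E[K\mid F]$. Then $\Psi(g)$ is the maximum over all rules of
$$\mathbb E\big[\langle F-g_F,K\rangle+\|g_F\|_1-b_F\big]=\mathbb E\big[\langle F,W\rangle-b_F\big]+\mathbb E\langle g_F,1-W\rangle .$$
The left side is affine in the rule and affine in $g$, and $\Psi$ is bounded below. By linear programming duality, the minimum over $g\ge0$ is attained and can be exchanged with the maximum over rules.

For a fixed rule, the infimum of the last term over $g\ge0$ is $0$ if $W\le1$ almost surely, and $-\infty$ otherwise. Hence
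$$\min_g\Psi(g)=\mathbb E\big[\langle F,W\rangle-b_F\big]$$
for some rule with $W\le1$. Also $W\preceq K$ by Jensen's inequality. Apply Theorem 1 to $\Phi(x)=\max_f(\langle f,x\rangle-b_f)$. Since the functions are centered,
$$\min_g\Psi(g)\le\mathbb E\Phi(W-p)\le\mathbb E\Phi\big(C(K'-p)\big)=\mathbb E\max_f\big[C\langle f,K'\rangle-b_f\big].\qquad∎$$

*Proof of Corollary 3.* (i) Take the optimal $g$ for $b=0$, and put $\tilde f=f-g_f+\|g_f\|_1/N$. Then $\tilde f$ is centered and
$$Q^g_m=\max_f\big[\langle\tilde f,K\rangle+(1-p)\|g_f\|_1\big].$$
Thus $\mathbb EQ_m(\tilde{\mathcal F})$ and each $(1-p)\|g_f\|_1$ are at most $\mathbb EQ^g_m\le C\,\mathbb EQ'_m$. It remains to note that $\|f-\tilde f\|_1\le2\|g_f\|_1$ and $p\le1/2$.

(ii) The left inequality holds for every $g$, again by $\langle g_f,K'\rangle\le\|g_f\|_1$ and (1). For the right one, give each $f\in\mathcal F$ the offset $x$, and add a copy of the zero function with offset $0$. Let $g_0$ be the optimal correction of this copy. Theorem 2 gives $\mathbb EJ\le\mathbb E(CQ'_m-x)_+$, where
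$$J=\max\{Q^g_m-x,\ \langle g_0,1-K\rangle\}.$$
Since $J\ge-\langle g_0,K\rangle$, we have $(Q^g_m-x)_+\le J+\langle g_0,K\rangle$. Moreover,
$$\mathbb E\langle g_0,K\rangle=p\|g_0\|_1\le(1-p)\|g_0\|_1\le\mathbb EJ .$$
Hence $\mathbb E(Q^g_m-x)_+\le2\,\mathbb EJ$. ∎

*Proof of Lemma 4.* Write $K=\sum_{k\ge1}\mathbf 1_{A_k}$ with $A_k=\{j:K_j\ge k\}$. Given its size, which is at most $m$, the set $A_k$ is uniform. Subadditivity of the maximum and Lemma 12(c) give
$$\mathbb EQ_m\le\sum_{k\ge1}\mathbb E\Big[\mathbf 1\{A_k\ne\emptyset\}\frac{N-|A_k|}{N-m}\Big]\,\mathbb EQ'_m=\frac{N\,\mathbb E\max_jK_j-m}{N-m}\,\mathbb EQ'_m=\Lambda\,\mathbb EQ'_m .$$
For the class $\{\mathbf 1_{\{j\}}-1/N\}$ we have $Q'_m=1-p$ and $Q_m=\max_jK_j-p$, so equality holds.

Let $R=m-|A_1|$ be the number of repeated draws. From $\mathbb ER=\sum_{i=0}^{m-1}(1-(1-1/N)^i)$ we get
$$\frac{3m(m-1)}{8N}\le\mathbb ER\le\frac{m(m-1)}{2N}.$$
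Adding $R$ uniformly chosen new points to $A_1$ couples $K$ with $K'$ so that $\|K-K'\|_1=2R$. This gives the additive upper bound.

For the lower bound, take the centered indicators of all sets of size $k=\lceil m/2\rceil$. At most $k$ points are drawn more than once, so $Q_m-Q'_m=\min(m-k,R)$. This is at least $R/2$, because $R\le m-1\le2(m-k)$. ∎

## Appendix C. Further Discussion of Section 3

**The constant in Theorem 1 is at least $4/3$, even as $p\to0$.** Let $m=2$, let $N$ be even, and split $[N]$ into pairs. If both draws fall in the same pair, let $W$ be the indicator of that pair. Otherwise let $W=K$. Then $W\le1$ and $W=\mathbb E[K\mid W]$.

Let $\Phi(x)$ be the sum of $(x_j+x_{j'}-C)_+$ over the pairs $\{j,j'\}$. Then
$$\mathbb E\Phi(W-p)\ge\frac2N(2-2p-C),\qquad\mathbb E\Phi\big(C(K'-p)\big)\le\frac C{N-1}.$$
Letting $N\to\infty$ gives $2(2-C)\le C$.

**Truncation is not enough.** Let $N=m\lceil\log m\rceil$, and fix a set $A$ of size $1/p$. For $j\notin A$, let $f_j$ be the centered version of $2\cdot\mathbf 1_A+\mathbf 1_{\{j\}}$. The correction $g_{f_j}=\mathbf 1_{\{j\}}$ gives $\mathbb EQ^g_m=1-p$.

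Now consider corrections of the form $g_{f_j}=(f_j-c_j)_+$ with constants $c_j$. If one of them lowers the value at $j$, its norm is at least $|A|$, and so $\mathbb EQ^g_m\ge(1-p)/p$. Otherwise $Q^g_m\ge\max_{j\notin A}K_j-3$, and so $\mathbb EQ^g_m\ge\mathbb E\max_jK_j-4$. Both lower bounds tend to infinity with $m$.

## Appendix D. Proofs for Section 4

*Proof of Theorem 5.* Let $\mathcal F_r=\{Ef-f:\ f\in\mathcal F^*,\ Ef^2\le r\}$, indexed by $f$. Then
$$\omega'(r)=\frac Bm\,\mathbb EQ'_m(\mathcal F_r),\qquad\omega_g(r)=\frac Bm\,\mathbb EQ^g_m(\mathcal F_r).$$
Thus $\omega'\le\omega_g$, which gives $r'_m\le r_m(g)$. Lemma 4 gives $\omega_0\le\Lambda\omega'$, and $\Lambda\ge1$, so $r_m(0)\le\Lambda^2r'_m$.

Fix $\rho>r'_m$. Each $\mathcal F_r$ contains the zero function, so $Q'_m(\mathcal F_r)\ge0$. For each $k\ge0$, Corollary 3(ii) with $x=0$ provides a correction $g^k$ of $\mathcal F_{4^k\rho}$ such that
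$$\frac Bm\,\mathbb E\big(Q^{g^k}_m(\mathcal F_{4^k\rho})\big)_+\le2C\,\omega'(4^k\rho)\le2C\,2^k\rho .$$
Set $g_f=g^k_f$ for the least $k$ with $Ef^2\le4^k\rho$.

Given $r\ge\rho$, let $n$ be the least integer with $4^n\rho\ge r$. Then $2^n\rho\le2\sqrt{\rho r}$. Bounding a maximum by the sum of positive parts, we get
$$\omega_g(r)\le2C\rho\sum_{k=0}^n2^k\le8C\sqrt{\rho r}.$$
Hence $r_m(g)\le64C^2\rho$. Now let $\rho$ decrease to $r'_m$. ∎

*Proof of Proposition 6.* Let $k=\lfloor\sqrt m\rfloor$. Fix disjoint sets $P$ and $A_0$ of sizes $m$ and $2k$. Let $h^*_N$ err exactly on $P$. For each $k$-subset $A$ of $P$, include a classifier that errs exactly on $(P\setminus A)\cup A_0$. Its excess loss is $f_A=\mathbf 1_{A_0}-\mathbf 1_A$. We have $Ef_A=k/N$ and $Ef_A^2=3k/N$, so we may take $B=3$.

Without replacement, $\omega'(r)\le3(k/N+k/m)\le5/\sqrt m$ for all $r$. Hence $r'_m\le5/\sqrt m$.

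With replacement, for $r\ge3k/N$,
$$\omega_0(r)\ge\frac3m\Big(\mathbb E\max_AK(A)-\frac k2\Big).$$
Choose $k$ disjoint groups of $k$ points in $P$, and take the most frequently drawn point of each group. This shows that $\mathbb E\max_AK(A)\ge k\,\mathbb E\max_{j\le k}K_j$.

Let $n=\lfloor\log m/(4\log\log m)\rfloor$. For large $m$,
$$\mathbb P(K_1\ge n)\ge\binom mnN^{-n}(1-1/N)^m\ge\tfrac12(2n)^{-n}\ge\tfrac12m^{-1/4}\ge\frac1k .$$
Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so $\mathbb P(\max_{j\le k}K_j<n)\le\mathbb P(K_1<n)^k\le1/2$. Therefore
$$\omega_0(r)\ge\gamma:=\frac{3k(n-1)}{2m}\qquad\text{for all }r\ge3k/N .$$
For large $m$ we have $\gamma\ge3k/N$. If $\rho<\gamma$, then $\omega_0(\gamma)\ge\gamma>\sqrt{\rho\gamma}$. Hence $r_m(0)\ge\gamma$, which has the stated order. ∎
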